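\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\gu}{\mathrm{gu}}
\newcommand{\spk}{\mathrm{sp}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\Sym}{\operatorname{Sym}}

\title{List Decoding Error Exponents of Low-Rate Geometrically Uniform Codes over the Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A code is geometrically uniform if its isometry group is transitive on the codewords. We study list decoding of long codes of this kind over the $q$-ary erasure channel, with $q$ and the erasure probability $\ep$ fixed and the rate $R$ tending to $0$. We measure an error exponent by its distance from $\log_q(1/\ep)$. To bring this distance within a constant factor of its sphere-packing value, unrestricted codes need lists of size about $\log_q(1/R)$, and linear codes need size $R^{-1+o(1)}$. We prove that the threshold for geometrically uniform codes is
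$$2^{(1+o(1))\ln(1/R)/\ln\ln(1/R)}.$$
The lower bound holds for every isometry group, and orbits of elementary abelian $2$-groups attain it. Both follow from a trade-off between rate and list size, which we also prove for worst-case erasures.
\end{abstract}

\noindent\textbf{Keywords:} Error exponent, erasure channel, list decoding, geometrically uniform code, permutation group.

\section{Introduction}
\subsection{Background}
The $q$-ary erasure channel erases each transmitted symbol independently with probability $\ep\in(0,1)$. A decoder with list size $L$ fails when more than $L$ codewords match the surviving symbols. We write $P_{\mathrm{ld}}(C,L,\ep)$ for the probability of failure when a uniformly chosen word of the code $C\subseteq\F_q^n$ is sent.

Error exponents of linear ensembles on this channel were computed by Shen and Fu \cite{SF}, Xiong \cite{Xiong}, and Chan, Fu and Xiong \cite{CFX}. Chan \cite{Chan} recently treated the ensemble of all codes. At a rate $R<1-\ep$, that ensemble attains the sphere-packing exponent \cite{SGB}
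$$T_\spk(R)=(1-R)\log_q\frac{1-R}{\ep}+R\log_q\frac{R}{1-\ep}$$
as soon as $q^L\ge(1-\ep)(1-R)/(\ep R)$. For small $R$ it therefore needs a list of size only $\log_q(1/R)+O(1)$, while the linear ensembles need size $\Theta(1/R)$. Guruswami \cite{Gur} had found the same exponential gap for worst-case erasures. When only a fraction $\delta$ of the symbols survive, there are binary codes of rate $\Omega(\delta)$ with list size $O(\log(1/\delta))$, but linear codes of positive rate need list size $\Omega(1/\delta)$; see also \cite{CLZ}.

As noted in \cite{Chan}, passing to nonlinear codes gives up both the algebraic structure and the symmetry that makes all codewords look alike. We ask how much of the gain survives if the symmetry is kept.

An isometry of $\F_q^n$ permutes the coordinates and permutes the symbols in each coordinate. Following Slepian \cite{Slepian} and Forney \cite{Forney}, we call $C$ \emph{geometrically uniform} if the isometries preserving $C$ act transitively on it. Linear codes are examples, and so are the Gray images of $\mathbb{Z}_4$-linear codes \cite{HKCSS}. We know of no earlier result that separates the list size needed by this class from that of either linear or unrestricted codes. We show that at low rates it lies far from both, and we determine where.

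\subsection{Statement of Main Results}
Throughout, $q$ and $\ep$ are fixed. Let $A_L(C)$ be the largest number of coordinates on which $L+1$ distinct codewords all agree, with $A_L(C)=0$ if $|C|\le L$. List decoding succeeds whenever more than $A_L(C)$ symbols survive.

A sequence of codes \emph{has rate $R$} if the lengths $n$ tend to infinity and $\liminf n^{-1}\log_q|C|\ge R$. Taking the infimum and supremum over such sequences of geometrically uniform codes, put
$$\delta_\gu(R,L)=\inf\liminf\frac{A_L(C)}{n},\qquad
T_\gu(R,L)=\sup\limsup\frac{-\log_qP_{\mathrm{ld}}(C,L,\ep)}{n}.$$
All symbols are erased with probability $\ep^n$, so no exponent exceeds $\log_q(1/\ep)$. We call the difference the \emph{deficit}, and write
$$\Delta_\gu(R,L)=\log_q\frac1\ep-T_\gu(R,L),\qquad \Delta_\spk(R)=\log_q\frac1\ep-T_\spk(R).$$
As $R\to0$ we have $\Delta_\spk(R)=(1+o(1))R\log_q(1/R)$. The list size may depend on $R$, but never on $n$.

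Our first theorem is a lower bound that makes no assumption on the isometry group.

\begin{theorem}\label{Lower}
Let $0<R<1$, let $L,t,\ell$ be positive integers with $t2^\ell>L$, and let $Q\ge2$ be real. Then
\begin{equation}\label{eqLower}
\frac{\Delta_\gu(R,L)}{\log_q(1/\ep)}\ \ge\ \delta_\gu(R,L)\ \ge\ \min\left\{\frac{1}{5(2q)^{t-1}Q^\ell},\ \frac{RQ}{2q(2+\log_2Q)^2}\right\}.
\end{equation}
\end{theorem}

The second theorem gives matching constructions at low rates. For $L>\log_2(1/R)$, put
$$\Lambda=\log_2\frac1R,\qquad \kappa=\frac{\Lambda}{\log_2(L/\Lambda)}.$$

\begin{theorem}\label{Main}
For every $\eta\in(0,1)$ there is a constant $K=K(q,\ep,\eta)>1$ such that Statements 1 and 2 hold whenever $0<R<1/K$ and $L\ge K\Lambda$.
\begin{enumerate}
\item For worst-case erasures,
$$K^{-1}R\,2^{(1-\eta)\kappa}\le\delta_\gu(R,L)\le KR\,2^{(1+\eta)\kappa}.$$
\item For the erasure channel,
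\begin{align*}
\Delta_\gu(R,L)&\ge\max\left\{(1-\eta)R\log_q(1/R),\ K^{-1}R\,2^{(1-\eta)\kappa}\right\},\\
\Delta_\gu(R,L)&\le\max\left\{(1+\eta)R\log_q(1/R),\ KR\,2^{(1+\eta)\kappa}\right\}.
\end{align*}
\item If instead $L\ge1$ is fixed, then $\lim_{R\to0}T_\gu(R,L)=(1-q^{-L})\log_q(1/\ep)$.
\end{enumerate}
In each statement, the codes constructed are orbits of an elementary abelian $2$-group of coordinate permutations.
\end{theorem}

The two terms in Statement 2 cross at a sharp threshold.

\begin{corollary}\label{Threshold}
Fix $\alpha>0$ and let $L=\lceil2^{\alpha\ln(1/R)/\ln\ln(1/R)}\rceil$. As $R\to0$, the ratio $\Delta_\gu(R,L)/\Delta_\spk(R)$ tends to $1$ if $\alpha>1$, and to infinity if $\alpha<1$.
\end{corollary}

Table \ref{Compare} compares this with the known cases. Its first row follows from \cite{Chan} and the fact that the zero-rate exponent of unrestricted codes is $(1-q^{-L})\log_q(1/\ep)$ \cite{Blin,BD}. Its last row follows from \cite{Xiong} and the Plotkin-type bound recalled in Lemma \ref{Basic}.

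\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Class of codes & List size\\
\hline
All codes & $(1+o(1))\log_q(1/R)$\\
Geometrically uniform codes & $2^{(1+o(1))\ln(1/R)/\ln\ln(1/R)}$\\
Linear codes & $R^{-1+o(1)}$\\
\hline
\end{tabular}
\caption{The least list size giving deficit at most $c\Delta_\spk(R)$, for fixed $c>1$ and $R\to0$.}\label{Compare}
\end{table}

Thus symmetric codes cannot match the ensemble of \cite{Chan} at low rates. With its list size $L=O(\log(1/R))$, Statement 2 and monotonicity in $L$ force a deficit of at least $R^{1-\Omega(1)}$, in place of $R\log_q(1/R)$.

They are nevertheless much better than linear codes. For every fixed $\alpha>0$, Statement 1 gives $\delta_\gu=O(R)$ with $L=\lceil R^{-\alpha}\rceil$, and it shows that $\delta_\gu=O(R)$ is impossible with $L=R^{-o(1)}$. Statement 3 says that, for a fixed list size, symmetry costs nothing in the limit of zero rate. For the parameters $q=2$, $L=4$, $\ep=1/4$ of \cite[Figure 1]{Chan}, this limit is $1.875$. The ensemble of all codes gives about $1.752$ there, and no sequence of linear codes of positive rate exceeds $1.75$.

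Section \ref{Pre} collects elementary bounds and the group theory that we quote. Section \ref{PLower} proves Theorem \ref{Lower}, and Section \ref{PMain} proves Theorem \ref{Main} and Corollary \ref{Threshold}.

\section{Preliminaries}\label{Pre}
\subsection{Elementary Bounds}
The following bounds are standard, and we include their short proofs.

\begin{lemma}\label{Basic}
Let $0<R<1$ and $L\ge1$.
\begin{enumerate}
\item A geometrically uniform code with $|C|>L$ has $P_{\mathrm{ld}}(C,L,\ep)\ge\ep^{n-A_L(C)}$. Hence $\Delta_\gu(R,L)\ge\delta_\gu(R,L)\log_q(1/\ep)$.
\item $\delta_\gu(R,L)\ge\max\{R,q^{-L}\}$.
\item $\Delta_\gu(R,L)\ge\Delta_\spk(R)$ if $R<1-\ep$.
\item Linear codes of rate $R$ have $A_L(C)\ge(q^{-r}-o(1))n$, where $r=\lfloor\log_qL\rfloor+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item By transitivity, every codeword belongs to a set of $L+1$ codewords agreeing on $A_L(C)$ coordinates. Decoding fails if all the other coordinates are erased.
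\item By the pigeonhole principle, some $L+1$ codewords agree on the first $\lfloor\log_q(|C|/(L+1))\rfloor$ coordinates. Also, $L+1$ independent uniform codewords agree in any given coordinate with probability at least $q^{-L}$, and they are distinct with probability $1-o(1)$.
\item Let $0<R'<R$. For an erasure pattern that leaves at most $R'n$ symbols, at most $Lq^{R'n}=o(|C|)$ codewords are decoded successfully. Such patterns have total probability $q^{-n(T_\spk(R')+o(1))}$. Let $R'\to R$.
\item A sample of $r$ independent uniform codewords vanishes in any given coordinate with probability at least $q^{-r}$. With probability $1-o(1)$ it spans $q^r>L$ codewords.\qedhere
\end{enumerate}
\end{proof}

\subsection{Permutation Groups}
Beyond elementary finite group theory, we use three published facts. The first depends on the classification of finite simple groups.
\begin{itemize}
\item[(G1)] A primitive permutation group of degree $k$ that does not contain the alternating group has order less than $50k^{\sqrt k}$ (Mar\'oti \cite{Maroti}).
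\item[(G2)] A solvable permutation group of degree $k$ has order at most $24^{(k-1)/3}\le3^k$ (Dixon \cite{Dixon}).
\item[(G3)] For $k\ge7$, every isomorphism between the alternating groups of two $k$-element sets is induced by a bijection of the sets \cite[Section 8.2]{DM}.
\end{itemize}
The \emph{socle} of a finite group is the product of its minimal normal subgroups. It meets every nontrivial normal subgroup nontrivially, and it is abelian if the group is solvable.

Put $f(z)=(2+\log_2z)^2/z$. This function decreases for $z\ge2$.

\begin{lemma}\label{Order}
Let $G\le\Sym(O)$ be solvable and transitive, and let $D$ be an abelian normal subgroup whose orbits have size $z$. Then $\log_2|G|\le f(z)|O|$.
\end{lemma}
\begin{proof}
By (G2), the group induced by $G$ on the set of $D$-orbits has order at most $3^{|O|/z}$. On each of these orbits $D$ induces a transitive abelian group, which is regular of order $z$. This group has at most $\log_2z$ generators, so it has at most $z^{\log_2z}$ automorphisms. An element of its normalizer is determined by the automorphism it induces and the image of one point. The normalizer therefore has order at most $z^{1+\log_2z}$.

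The subgroup of $G$ that preserves every $D$-orbit embeds in the product of these normalizers. Hence $|G|\le(3z^{1+\log_2z})^{|O|/z}$, which gives the claim.
\end{proof}

\section{Proof of Theorem \ref{Lower}}\label{PLower}
We first pass to a subcode of almost the same rate whose group is solvable and has a large abelian normal subgroup $D$. If $D$ has short orbits on the coordinates, an averaging argument produces a bad list. If it has long orbits, Lemma \ref{Order} shows that the code is small.

Fix $L$ and $0<\delta\le1/5$. Let $\Omega=\{1,\dots,n\}\times\F_q$, and identify a word $x$ with the $n$-element set $\{(i,x_i)\}\subseteq\Omega$. Isometries permute $\Omega$, and the number of coordinates on which several words agree is the size of their intersection.

A \emph{system} is a pair $(G,C)$ in which $C$ is a code with $A_L(C)\le\delta n$ and $G\le\Sym(\Omega)$ permutes $C$ transitively. We do not require $G$ to consist of isometries. The system is \emph{faithful} if only the identity fixes every codeword. For every subgroup $F\le G$ and every $x\in C$,
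\begin{equation}\label{Fix}
F\text{ fixes more than $\delta n$ points of }x\quad\Longrightarrow\quad|Fx|\le L,
\end{equation}
because all members of $Fx$ contain those points. In particular, if $F$ moves at most $n/2$ points of $\Omega$, then all its orbits on $C$ have size at most $L$.

\begin{lemma}\label{Faithful}
For every system $(G,C)$ there is a faithful system $(\tilde G,C)$ such that $\tilde G$ is a quotient of $G$ and $|\tilde G\omega|\le|G\omega|$ for all $\omega\in\Omega$.
\end{lemma}
\begin{proof}
Call two points equivalent if they lie in the same codewords, and order each equivalence class linearly. The group $G$ permutes the classes. For $g\in G$, let $\tilde g$ map each class $Z$ onto $gZ$ preserving the order. Then $g\mapsto\tilde g$ is a homomorphism; let $\tilde G$ be its image.

Codewords are unions of classes, so $\tilde gx=gx$ for $x\in C$. If $g$ fixes every codeword, then it preserves every class, and $\tilde g=1$. Finally, $\tilde G\omega$ consists of one point from each class that meets $G\omega$.
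\end{proof}

\subsection{Reduction to Bounded Orbits}
The handling of alternating groups below builds on an argument of Kempe, Pyber and Shalev \cite[Section 5]{KPS}, who bounded the order of a permutation group in terms of its minimal degree.

\begin{lemma}\label{Bounded}
For every $\gamma>0$ there is an integer $B=B(\gamma,q,L)\ge2$ with the following property. In every faithful system $(G,C)$, the group $G$ has a subgroup of index at most $e^{\gamma n}$ whose orbits on $\Omega$ have size at most $B$.
\end{lemma}
\begin{proof}
Choose $b$ so large that $7qb^{-1/4}\le\gamma$ and, for all $z>b$,
$$50z^{\sqrt z}\le\exp(z^{3/4}),\qquad z^{2/3}\ln z\le z^{3/4},\qquad z^{2/3}\ge7.$$
Call an orbit on $\Omega$ \emph{large} if it has more than $b$ points.

\medskip\noindent\textbf{Step 1: splitting orbits.}
Start with $H=G$. Suppose that a large $H$-orbit $O$ has an $H$-invariant partition into at least two blocks (possibly singletons), on which $H$ induces a group of order at most $\exp(|O|^{3/4})$. Replace $H$ by the kernel of this action, and charge $|O|^{-1/4}$ to each point of $O$. Repeat while this is possible.

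Each time a point is charged, the size of its orbit is at least halved. Its total charge is therefore at most $b^{-1/4}\sum_{i\ge0}2^{-i/4}<7b^{-1/4}$. The sum of all charges bounds $\ln|G:H|$, so the final group has $|G:H|\le e^{\gamma n}$. It remains to bound its orbits, and we may assume that some orbit is large.

For each large orbit $O$, choose an invariant partition $\Sigma_O$ with the least possible number $k_O\ge2$ of blocks. The action $\varphi_O$ of $H$ on $\Sigma_O$ is primitive, and $|\varphi_O(H)|>\exp(|O|^{3/4})$. By (G1), $\varphi_O(H)$ contains $\Alt(\Sigma_O)$. Moreover $k_O\ln k_O>|O|^{3/4}$, so $k_O>|O|^{2/3}\ge7$, and each block has fewer than $\sqrt{k_O}$ points.

Let $k=k_{O_0}$ be the largest of the $k_O$, and put $y=\lfloor k/(2q)\rfloor$. We will prove that
\begin{equation}\label{ybound}
y\le\max\{b,L,\sqrt k\}.
\end{equation}
This bounds $k$ in terms of $b,q,L$. Since large orbits have at most $k^{3/2}$ points, the lemma follows. Suppose that (\ref{ybound}) fails. In particular $y>b\ge7$.

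\medskip\noindent\textbf{Step 2: isolating one alternating group.}
The commutator subgroup $H'$ maps onto $\Alt(\Sigma_O)$ for every large $O$. The kernel $N_O$ of this map is a maximal normal subgroup of $H'$. Call $O$ \emph{linked} if $N_O=N_{O_0}$. For a linked orbit, $k_O=k$, and by (G3) the actions of $H'$ on $\Sigma_O$ and $\Sigma_{O_0}$ are the same up to relabelling.

If $O$ is large and not linked, then $N_O\not\le N_{O_0}$, so $\varphi_{O_0}$ maps $N_O$ onto the simple group $\Alt(\Sigma_{O_0})$. If two normal subgroups map onto this group, then so does their commutator, and hence their intersection. Let $H_1$ be the intersection of $H'$ with all $N_O$ for which $O$ is not linked. We conclude that $\varphi_{O_0}(H_1)=\Alt(\Sigma_{O_0})$.

\medskip\noindent\textbf{Step 3: a subgroup that moves few points.}
Choose $Y\subseteq\Sigma_{O_0}$ with $|Y|=y$, and let $F\le H_1$ be minimal subject to $\varphi_{O_0}(F)=\Alt(Y)$.

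Every action of $F$ on a set of fewer than $y$ elements is trivial. Indeed, the kernel $F_0$ of such an action has index at most $(y-1)!<|\Alt(Y)|$. Thus $\varphi_{O_0}(F_0)$ is a nontrivial normal subgroup of the simple group $\Alt(Y)$, and minimality gives $F_0=F$.

Since $y>\max\{b,\sqrt k\}$, the group $F$ fixes pointwise every $H$-orbit that is not large, and every block that it preserves. It preserves all blocks of the large orbits that are not linked, and all but $y$ of the $k$ blocks of each linked orbit. Hence it moves at most $(y/k)qn\le n/2$ points. By (\ref{Fix}) its orbits on $C$ have size at most $L<y$, so it acts trivially on $C$. As $F\ne1$, this contradicts faithfulness.
\end{proof}

\subsection{Reduction to Solvable Groups}
In the next two lemmas, $(G,C)$ is a faithful system in which the $G$-orbits on $\Omega$ have size at most $B$, where $B\ge2$.

\begin{lemma}\label{Normal}
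Let $D$ be normal in $G$ and let $x\in C$. Then $G$ has a normal subgroup $N$ of index at most $(B!)^{|Dx|}$ with $N\cap D=1$. In particular $|D|\le(B!)^{|Dx|}$.
\end{lemma}
\begin{proof}
For each $x'\in Dx\setminus\{x\}$, choose a $G$-orbit $O\subseteq\Omega$ with $x'\cap O\ne x\cap O$. Let $N$ be the kernel of the action on the union of the chosen orbits. Its index is at most $(B!)^{|Dx|}$.

If $g\in N\cap D$, then $gx$ lies in $Dx$ and coincides with $x$ on all the chosen orbits, so $gx=x$. A normal subgroup of a transitive group that fixes one element fixes all of them. Faithfulness now gives $N\cap D=1$.
\end{proof}

\begin{lemma}\label{Solvable}
The largest solvable normal subgroup $S$ of $G$ has index bounded in terms of $B,q,L$.
\end{lemma}
\begin{proof}
Let $M_1/S,\dots,M_k/S$ be the minimal normal subgroups of $G/S$. Each is a direct product of nonabelian simple groups, and the socle of $G/S$ is their direct product. Let $P_i$ be the last term of the derived series of $M_i$. Then $P_i$ is perfect, nontrivial and normal in $G$, and $P_iS=M_i$. Put $\beta=\log_2(B!)$.

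Consider a $G$-orbit $O\subseteq\Omega$, and let $N$ be the kernel of the action on $O$. Suppose that $P_i\not\le N$. Then $M_i\not\le NS$, since $NS/N$ is solvable and $P_i$ is perfect. By minimality, $M_i/S$ meets $NS/S$ trivially, so these two normal subgroups commute. The product of all such $M_i/S$ commutes with $NS/S$ and has trivial centre. It therefore embeds in $G/NS$, a group of order at most $B!$.

It follows that at most $\beta$ of the groups $P_i$ act nontrivially on any one orbit. Each $P_i$ acts nontrivially on some orbit, so also $|M_i/S|\le B!$ for all $i$.

Let $s=\lfloor L\beta\rfloor+1$, and suppose that $k\ge2q\beta s$. The numbers of points moved by $P_1,\dots,P_k$ add up to at most $\beta qn$. The $s$ groups that move the fewest points therefore generate a normal subgroup $D$ moving at most $s\beta qn/k\le n/2$ points. By (\ref{Fix}) and Lemma \ref{Normal}, $|D|\le(B!)^L$. But $|D|\ge|DS/S|\ge2^s>(B!)^L$, a contradiction.

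Thus $k<2q\beta s$, and the socle of $G/S$ has bounded order. Its centralizer is normal and meets it trivially, so the centralizer is trivial. Hence $G/S$ embeds in the automorphism group of its socle, and has bounded order.
\end{proof}

\subsection{Completion of the Proof}
The averaging step below extends the Plotkin argument for linear codes \cite{CLZ,Gur}.

\begin{proof}[Proof of Theorem \ref{Lower}]
The first inequality is Statement 1 of Lemma \ref{Basic}. Suppose that the second fails, and choose $\delta$ strictly between $\delta_\gu(R,L)$ and the minimum in (\ref{eqLower}). Then
\begin{equation}\label{Assume}
(2q)^{t-1}Q^\ell\delta<\frac15,\qquad 2q\delta f(Q)<R,
\end{equation}
and there are systems with $n\to\infty$ and at least $q^{(R-o(1))n}$ codewords.

Fix $0<\gamma<R\ln q$. Apply Lemma \ref{Bounded} and then Lemma \ref{Solvable}, each time replacing the group by the subgroup obtained and the code by one orbit of that subgroup. Before and after each step, use Lemma \ref{Faithful} to make the system faithful. Each replacement divides the size of the code by at most the index of the subgroup. We obtain faithful systems $(G,C)$ in which $G$ is solvable, its orbits on $\Omega$ have size at most a constant $B$, and
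\begin{equation}\label{Size}
\ln|C|\ge(R\ln q-\gamma-o(1))n.
\end{equation}

Let $D$ be the socle of $G$. It is abelian, and its orbits on $C$ have a common size $v$. In Lemma \ref{Normal}, the condition $N\cap D=1$ forces $N=1$. Hence $|C|\le|G|\le(B!)^v$, and so $v\to\infty$.

Choose $x_1,\dots,x_t\in C$ and $g_1,\dots,g_\ell\in D$ independently and uniformly, and form the $t2^\ell>L$ codewords
$$g_1^{e_1}\cdots g_\ell^{e_\ell}x_i\qquad(1\le i\le t,\ e\in\{0,1\}^\ell).$$
Two of them with different $i$ coincide with probability $1/|C|\le1/v$. Two with the same $i$ and different $e$ coincide with probability $1/v$, since the quotient of the two group elements is uniform in $D$. So with probability $1-o(1)$ all are distinct, and then they have at most $\delta n$ common points. They never have more than $n$.

Let $\rho_\omega$ be the fraction of codewords that contain $\omega$. A point that lies in every $x_i$ and is fixed by $g_1,\dots,g_\ell$ is common to all the codewords above. Taking expectations gives
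\begin{equation}\label{Plotkin}
\sum_{\omega\in\Omega}\rho_\omega^{\,t}\,|D\omega|^{-\ell}\le(\delta+o(1))n.
\end{equation}

Regard $\rho_\omega$ as the mass of $\omega$; the total mass is $n$. Call $\omega$ \emph{good} if $\rho_\omega\ge1/(2q)$ and $|D\omega|\ge Q$. The points with $\rho_\omega<1/(2q)$ have total mass at most $n/2$. By (\ref{Plotkin}) and (\ref{Assume}), the other points that are not good have total mass at most
$$(2q)^{t-1}Q^\ell(\delta+o(1))n\le n/4$$
for large $n$. Hence the good points have total mass at least $n/4>\delta n$.

Both $\rho_\omega$ and $|D\omega|$ are constant on $G$-orbits, and the mass of an orbit $O$ equals $|x\cap O|$ for every $x\in C$. Fix $x\in C$, and collect orbits of good points until their union $X$ first has mass greater than $\delta n$. Then
$$|x\cap X|>\delta n,\qquad |X|\le2q(\delta n+B).$$
Let $F$ be the kernel of the action of $G$ on $X$. By (\ref{Fix}), $|Fx|\le L$. Applying Lemma \ref{Order} to each orbit in $X$ gives $\log_2|G:F|\le f(Q)|X|$. Therefore
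$$\log_2|C|\le\log_2L+2q(\delta n+B)f(Q).$$
Compare this with (\ref{Size}), and let $n\to\infty$ and then $\gamma\to0$. We get $R\log_2q\le2q\delta f(Q)$, which contradicts (\ref{Assume}).
\end{proof}

\section{Proof of Theorem \ref{Main}}\label{PMain}
\subsection{A Geometrically Uniform Ensemble}
We concatenate a random additive outer code with independent random inner codes, in the manner of Thommesen \cite{Thom}. Each inner code consists of the translates of a single function. This is what makes the concatenation geometrically uniform.

Let $a$ be a large integer, and put $V=\F_2^a$, $Q=2^a$ and $j=\lceil2\log_2a\rceil$. Let $\mathcal W$ be the set of functions $w:V\to\F_q$ such that
\begin{itemize}
\item[(W1)] $w$ takes each value on at most a fraction $q^{-1}+Q^{-1/4}$ of $V$;
\item[(W2)] $w$ is not constant on any affine subspace of dimension $j$.
\end{itemize}
A uniformly random function violates (W1) with probability at most $qQ^{-1/2}$, by Chebyshev's inequality. It violates (W2) with probability at most $2^{a(j+1)}2^{1-a^2}$, by the union bound. So the fraction $\sigma_a$ of all functions that lie in $\mathcal W$ tends to $1$ as $a\to\infty$. We always take $a$ large enough that $\sigma_a\ge1/2$ and $j<a$.

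Choose linear maps $g_1,\dots,g_m:\F_2^k\to V$ and functions $w_1,\dots,w_m\in\mathcal W$ independently and uniformly. Encode a message $u\in\F_2^k$ as the word $c(u)$ of length $n=mQ$ with
$$c(u)_{(i,s)}=w_i(s+g_i(u))\qquad(1\le i\le m,\ s\in V).$$
The group $\F_2^k$ acts on the coordinates, with $u'$ acting by $(i,s)\mapsto(i,s+g_i(u'))$. This permutation carries $c(u)$ to $c(u+u')$. Hence the code $C=c(\F_2^k)$ is a single orbit of $\F_2^k$.

For a nonempty set $U\subseteq\F_2^k$, define
$$\pi(U)=\P\big(w\text{ is constant on }s+g(U)\big),$$
where $w\in\mathcal W$, $s\in V$ and the linear map $g:\F_2^k\to V$ are independent and uniform. This is the expected fraction of coordinates on which the words $c(u)$, $u\in U$, all agree. The count of independent tuples in Statement 3 below is familiar from linear hashing; compare \cite{ADMPT}.

\begin{lemma}\label{Pi}
\begin{enumerate}
\item If $U$ consists of $d+1$ affinely independent points, then $\pi(U)\le(q^{-1}+Q^{-1/4})^d$.
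\item For every nonempty $U$, we have $\pi(U)\le(Q^3/|U|)^{a-j}$.
\item If $t,r$ are positive integers and $|U|\ge t2^r$, then $\pi(U)\le2q^{-t}+t(2t/Q)^r$.
\item If $|U|=L+1$, then $\pi(U)\le q^{-L}/\sigma_a+L^2/Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item The points $s+g(u)$, $u\in U$, are independent and uniform in $V$. Apply (W1).

\item For $\xi\in\F_2^k$, put $\mu(\xi)=|U|^{-1}\sum_{u\in U}(-1)^{\xi\cdot u}$. Call $\xi$ \emph{biased} if $|\mu(\xi)|\ge1/Q$. By Parseval's identity the mean of $\mu^2$ is $1/|U|$. So at most a fraction $Q^2/|U|$ of all $\xi$ are biased.

Fix $g$, and let $\nu$ be the distribution of $g(u)$ for uniform $u\in U$. Fourier inversion gives
$$\nu(y)=\frac1Q\sum_{\chi\in V}\mu(g^{\mathsf T}\chi)(-1)^{\chi\cdot y}.$$
Let $W$ be the span of those $\chi$ for which $g^{\mathsf T}\chi$ is biased, and let $\nu_W$ be the part of this expression with $\chi\in W$. Then $|\nu-\nu_W|<1/Q$ everywhere. The function $\nu_W$ is constant on cosets of $W^\perp$ and has sum $1$, so it is at least $1/Q$ on some coset. On that coset $\nu>0$. Thus $g(U)$ contains a coset of $W^\perp$.

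If $w$ is constant on $s+g(U)$, then (W2) gives $\dim W^\perp<j$. In that case there are linearly independent $\chi_1,\dots,\chi_{a-j}$ such that every $g^{\mathsf T}\chi_i$ is biased. For a fixed independent tuple and random $g$, the vectors $g^{\mathsf T}\chi_i$ are independent and uniform. A union bound over at most $Q^{a-j}$ tuples proves the claim.

\item Given $g$ and $s$ with $|g(U)|>t$, the probability that $w$ is constant on $s+g(U)$ is at most $q^{-t}/\sigma_a\le2q^{-t}$.

Now count the affinely independent ordered $(r+1)$-tuples in $U$ on which $g$ is constant. Their expected number is at most $|U|^{r+1}Q^{-r}$. If $|g(U)|\le t$, then some fibre of $g$ contains $z\ge|U|/t\ge2^r$ points of $U$. The number of tuples is then at least
$$z\prod_{i=0}^{r-1}(z-2^i)\ge2^{-r}(|U|/t)^{r+1}.$$
Markov's inequality gives $\P(|g(U)|\le t)\le t(2t/Q)^r$.

\item The map $g$ fails to be injective on $U$ with probability at most $\binom{L+1}{2}/Q\le L^2/Q$. If it is injective, then $w$ is constant on $s+g(U)$ with probability at most $q^{-L}/\sigma_a$.\qedhere
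\end{enumerate}
\end{proof}

One exponential moment turns these estimates into codes for both erasure models.

\begin{lemma}\label{Exist}
Let $0<R<1$, let $L,d$ be positive integers, and let $p,\theta>0$. Suppose that, for every $k$, every $(L+1)$-element set $U\subseteq\F_2^k$ with $0\in U$ has a subset $U'$ such that
\begin{equation}\label{Test}
0\in U',\qquad\dim\operatorname{span}U'\le d,\qquad\pi(U')\le p.
\end{equation}
Put $\Phi=dR\ln q+p(e^\theta-1)/Q$. If $Q\Phi/\theta<1$, then
$$\delta_\gu(R,L)\le\frac{Q\Phi}{\theta},\qquad
\Delta_\gu(R,L)\le\max\left\{\frac{\Phi}{\ln q},\ \frac{Q\Phi}{\theta}\log_q\frac1\ep\right\}.$$
\end{lemma}
\begin{proof}
Take $k=\lceil Rn\log_2q\rceil$, and let $m\to\infty$ with the other parameters fixed. Let $\mathcal U$ be the family of sets satisfying (\ref{Test}). Each is a subset of the span of $d$ vectors, so $|\mathcal U|\le2^{2^d}2^{kd}$. Write $A(U)$ for the number of coordinates on which all $c(u)$, $u\in U$, agree, and put
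$$Z=\sum_{U\in\mathcal U}e^{\theta A(U)/Q}.$$
The quantity $A(U)/Q$ is a sum of $m$ independent variables with values in $[0,1]$ and mean $\pi(U)$. By convexity, $\E\,e^{\theta A(U)/Q}\le\exp(mp(e^\theta-1))$ for $U\in\mathcal U$. Hence some member of the ensemble has
$$\ln Z\le\Phi n+O(1).$$
Fix such a member.

Translating $U$ does not change $A(U)$, and passing to a nonempty subset cannot decrease it. Every set $U$ of $L+1$ messages therefore satisfies
$$A(U)\le\frac Q\theta\ln Z\le\frac{Q\Phi}{\theta}n+O(1)<n$$
for large $n$. In particular no $L+1$ messages have the same codeword, so $|C|\ge2^k/L$ and the codes have rate $R$. The same inequality gives the bound on $\delta_\gu$.

By symmetry, we may compute the failure probability assuming that $c(0)$ is sent. If decoding fails, then for some $U\in\mathcal U$ all $n-A(U)$ coordinates of disagreement are erased. Put $\tau=Q\ln(1/\ep)/\theta$. Since every term of $Z$ is at least $1$,
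$$P_{\mathrm{ld}}(C,L,\ep)\le\ep^n\sum_{U\in\mathcal U}\big(e^{\theta A(U)/Q}\big)^\tau\le\ep^nZ^{\max\{1,\tau\}}.$$
This gives the bound on $\Delta_\gu$.
\end{proof}

\subsection{Growing List-Size Regime}
We prove Statements 1 and 2 of Theorem \ref{Main}. Put $\zeta=\eta/10$ and $\lambda=\log_2(L/\Lambda)$, so that $\kappa=\Lambda/\lambda$. Both $\Lambda$ and $\lambda$ are at least $\log_2K$. We may thus assume that both are large in terms of $q,\ep,\eta$.

\medskip\noindent\textbf{Lower bounds.}
In Theorem \ref{Lower}, take
$$t=\left\lceil\frac{\zeta\Lambda}{\log_2(2q)}\right\rceil,\qquad
\ell=\lfloor\log_2(L/t)\rfloor+1,\qquad Q=2^{(1-\zeta)\Lambda/(\ell+1)}.$$
Then $\ell\ge1$ and $t2^\ell>L$. Since $\ell+1\le\lambda+O_{q,\zeta}(1)\le(1+\zeta)\lambda$, we have $Q\ge2^{(1-2\zeta)\kappa}$. Also $(2q)^{t-1}Q^{\ell+1}\le2^\Lambda$, so the first entry of the minimum in (\ref{eqLower}) is at least $RQ/5$.

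For some $c=c(q,\zeta)>0$, it follows that
$$\delta_\gu(R,L)\ge cRQ^{1-\zeta}\ge cR\,2^{(1-\eta)\kappa}.$$
Here we use Theorem \ref{Lower} if $Q\ge2$, and the bound $\delta_\gu\ge R$ if $Q<2$. Statements 1 and 3 of Lemma \ref{Basic} now give both lower bounds on $\Delta_\gu$.

\medskip\noindent\textbf{Upper bounds.}
We return to the ensemble, so that $Q=2^a$ again. Choose an integer $a_0=a_0(q,\zeta)$ such that all $a\ge a_0$ satisfy
$$\sigma_a\ge1/2,\qquad j\le\zeta a,\qquad(q^{-1}+Q^{-1/4})^{1+2\zeta}\le q^{-1-\zeta}.$$
Take $a=\max\{a_0,\lceil(1+5\zeta)\kappa\rceil\}$. Since $\zeta<1/10$,
\begin{equation}\label{Product}
(1-\zeta)^2a\lambda\ge(1-2\zeta)(1+5\zeta)\Lambda\ge(1+2\zeta)\Lambda.
\end{equation}
We claim that $\pi(U)\le R^{1+\zeta}$ whenever $|U|=L+1$.

\medskip\noindent\textbf{Case 1.} $\kappa\le\Lambda^{1/3}$.

Here $\lambda\ge\Lambda^{2/3}$ and $a\le a_0+2\Lambda^{1/3}$, so $3a\le\zeta\lambda$. As $|U|\ge2^\lambda$, Statement 2 of Lemma \ref{Pi} and (\ref{Product}) give
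$$\pi(U)\le2^{-(\lambda-3a)(a-j)}\le R^{1+2\zeta}.$$

\noindent\textbf{Case 2.} $\kappa>\Lambda^{1/3}$.

Take $t=\lceil2\Lambda\rceil$ and $r=\lfloor\log_2(L/t)\rfloor$. Then $r\ge\lambda-3\ge(1-\zeta)\lambda$. Since $a>\Lambda^{1/3}$, we also have $2t\le Q^\zeta$. Statement 3 of Lemma \ref{Pi} and (\ref{Product}) give
$$\pi(U)\le2R^2+tR^{1+2\zeta}\le R^{1+\zeta}.$$
The claim holds in both cases.

\medskip
We now apply Lemma \ref{Exist} with
$$d=\lceil(1+2\zeta)\log_q(1/R)\rceil,\qquad p=R^{1+\zeta},\qquad\theta=\zeta\ln(1/R).$$
If $U$ spans a space of dimension at most $d$, take $U'=U$ and use the claim. Otherwise let $U'$ consist of $0$ and $d$ linearly independent elements of $U$. Then $\pi(U')\le p$ by Statement 1 of Lemma \ref{Pi} and the choice of $a_0$. So (\ref{Test}) holds, and
$$\Phi\le dR\ln q+R\le(1+3\zeta)R\ln\frac1R,\qquad
\frac{Q\Phi}{\theta}\le\frac{2QR}{\zeta}\le\frac{2^{a_0+2}}{\zeta}R\,2^{(1+5\zeta)\kappa}.$$
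Since $\lambda\ge3$, we have $(1+5\zeta)\kappa\le\Lambda/2$. The last expression is therefore $O_{q,\zeta}(\sqrt R)$, which is less than $1$. Lemma \ref{Exist} yields the upper bounds in Statements 1 and 2.

\subsection{Fixed List-Size Regime}
Let $L$ be fixed. Statements 1 and 2 of Lemma \ref{Basic} give $\Delta_\gu(R,L)\ge q^{-L}\log_q(1/\ep)$ for every $R$.

For the reverse inequality, apply Lemma \ref{Exist} with $U'=U$, $d=L$ and $p=q^{-L}/\sigma_a+L^2/Q$, as Statement 4 of Lemma \ref{Pi} allows. Choose $a$ so large that $p<1$. Then choose $\theta\le Q\ln(1/\ep)$ so small that $p(e^\theta-1)/\theta<1$. The lemma applies for all small $R$, and gives
$$\limsup_{R\to0}\Delta_\gu(R,L)\le p\,\frac{e^\theta-1}{\theta}\log_q\frac1\ep.$$
Letting $\theta\to0$ and then $a\to\infty$ proves Statement 3, and with it Theorem \ref{Main}.\qed

\begin{proof}[Proof of Corollary \ref{Threshold}]
For the given $L$ we have $L/\Lambda\to\infty$ and $2^\kappa=\Lambda^{1/\alpha+o(1)}$. If $\alpha>1$, then $2^{(1+\eta)\kappa}=o(\Lambda)$ for all small $\eta$. If $\alpha<1$, then $2^{(1-\eta)\kappa}/\Lambda\to\infty$ for all small $\eta$. Both conclusions follow from Statement 2 of Theorem \ref{Main}, since $\Delta_\spk(R)=(1+o(1))R\log_q(1/R)$.
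\end{proof}

\begin{remark}
\begin{enumerate}
\item The two proofs turn on the same quantities. A group that permutes blocks of $Q$ coordinates regularly loses a factor of about $Q$ in rate against worst-case erasures. In return, $\ell$ random group elements fix a given coordinate with probability only $Q^{-\ell}$, while they generate as few as $2^\ell$ codewords. The small common kernels here are also the feature exploited by subspace designs \cite{GX}. Balancing $Q^{-\ell}$ against $R$ leads to the factor $2^\kappa$, and Theorem \ref{Lower} shows that nonabelian groups cannot improve its exponent.
\item Theorem \ref{Main} concerns small rates, and its codes are obtained by random choice. It does not determine $T_\gu(R,L)$ exactly at a fixed positive rate, or the least list size for which $T_\gu(R,L)$ equals $T_\spk(R)$.
\end{enumerate}
\end{remark}

\end{document}
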